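\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\WC}{\mathrm{WC}}
\newcommand{\wtO}{\widetilde O}

\title{A Short Regret Analysis of Nonpreemptive Scheduling\\ with Learned Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
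\maketitle

\begin{abstract}
We revisit the single-server queue in which service cannot be interrupted and completion probabilities follow an unknown logistic model in $d$ dimensions. Choi, Bae, and Lee proved that their Learn--Clear--Plan (LCP) algorithm has queue-length regret $\wtO(\sqrt{d/T})$ at a known horizon $T$. We give a short proof of this theorem for the same algorithm under the same assumptions. The main observation is that a server that may idle can imitate one whose jobs are slower, so the planner's value function is monotone in every completion probability. A single telescoping sum of this function then bounds the cost of LCP from above and the cost of every policy from below. Our finite-horizon bound implies the original one term by term. We also prove the accompanying lower bound by one argument that applies whether or not idling is allowed.
\end{abstract}

\section{Introduction}

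A scheduler often has to discover how quickly jobs can be completed while it is already serving them. In queueing bandits, the price of this uncertainty is the expected excess queue length over a scheduler that knows the model \citep{krishnasamy}.

\citet{bkl} attach a random context to each job and obtain regret $\wtO(T^{-1/4})$ when service may be interrupted. \citet{bla} improve the rate to $\wtO(T^{-1/2})$, and \citet{blb} attain it without knowing the horizon. The benchmark in these works always serves a job that is most likely to depart.

\citet{cbl} show that this rule can be suboptimal when service is \emph{nonpreemptive}. Their LCP algorithm instead solves a Bellman recursion in an estimated model. Their main theorem (Theorem~1) bounds its regret by $\wtO(\sqrt{d/T})$, and their Theorem~2 shows that this is optimal up to logarithms for $T\ge d^2$. We know of no proofs other than theirs. We reprove both results, and Table~\ref{tab:compare} lists what changes in the proof of the main theorem.

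\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the upper bound. Lemma numbers in the middle column are those of \citet{cbl}.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\
\hline
Planning & Three models, a Wasserstein perturbation bound for paired recursions, a coupling of service times, and a comparison of horizons (Lemmas 4, 6, 7, 8) & One monotone value function and one telescoping sum\\
\hline
Estimation & A general excess-risk theorem for exp-concave losses, and the DKW inequality (Lemma 2) & A direct likelihood calculation, and the DKW inequality\\
\hline
Clearing & Workload moment and stopped-drift bounds (Lemma 1) & A geometric series\\
\hline
Sample size & Arrival count and backlog bound (Lemma 5) & Arrival count only\\
\hline
\end{tabularx}
\end{table}

\paragraph{Upper bound: one monotone potential.}
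Theorem~\ref{thm:upper} recovers the explicit inequality, the rate, and the operation count of the original theorem. It also removes the term that is quartic in the length of the planning window. We use no lemma of \citet{cbl}, and we quote only textbook inequalities.

\paragraph{Lower bound: one argument for both settings.}
Theorem~\ref{thm:lower} is proved with contexts that are uniform on the standard basis. Its proof is separate from that of Theorem~\ref{thm:upper}, and it needs neither a stationary workload nor an analysis of when idling is profitable.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{cbl}. Write $Q_t$ for the number of jobs present when round $t$ begins, with $Q_1=0$. In each round the server first makes one attempt on a job or idles. An attempt on a job with context $x$ succeeds, independently of the past, with probability $p(x):=p_{\theta^*}(x)$, where
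\[
 p_\theta(x):=\mu(x^\top\theta),\qquad \mu(z):=(1+e^{-z})^{-1}.
\]
A success removes the job. After a failure the job is \emph{in service} and must be attempted again in the next round. The round ends with the arrival, with probability $\lambda$, of a job whose context is drawn from $\mathcal D$. Contexts and outcomes are observed.

Policies may randomize. An \emph{idling-allowed} (IA) policy may idle whenever no job is in service, while a \emph{work-conserving} (WC) policy idles only at an empty queue. For $\mathsf S\in\{\IA,\WC\}$, let $V_T^{\mathsf S}$ be the infimum of $\E_\pi Q_{T+1}$ over policies of that class that know the model. The regret of $\pi$ is $R_T^{\mathsf S}(\pi):=\E_\pi Q_{T+1}-V_T^{\mathsf S}$.

\begin{assumption}\label{ass:model}
All arrival indicators and contexts are independent. The constants $\lambda\in(0,1)$, $S>0$, and $0<p_-<p_+<1$ are known, and $\theta^*$ and $\mathcal D$ are not. We have $\norm{\theta^*}_2\le S$. For $X\sim\mathcal D$, almost surely $\norm X_2\le1$ and $p(X)\in[p_-,p_+]$. The load $\rho:=\lambda\E[1/p(X)]$ is less than $1$.
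\end{assumption}

The geometric number of attempts that each job requires can be drawn when it arrives. Let $Z_t$ be this number for the job arriving in round $t$, with $Z_t=0$ if there is none. The $Z_t$ are i.i.d.\ with mean $\rho$. For $(1-p_-)e^r<1$, put $\psi(r):=\E e^{r(Z_1-1)}$. Because $\psi(0)=1$ and $\psi'(0)=\rho-1<0$, some such $r>0$ has $\psi(r)<1$. Fix any $r$ with these properties and put $K_r:=e^r\psi(r)/(1-\psi(r))$. These are the constants of the original theorem.

\section{Main Difficulty and Technique}

\subsection{Difficulty of Planning in an Estimated Model}

The planner holds a predictor $q:\R^d\to[p_-,p_+]$ and a finitely supported distribution $\widehat F$ on $[p_-,p_+]$. It gives a job with context $x$ the \emph{label} $q(x)$. A \emph{state} $s$ is a collection of $|s|$ jobs with labels in $[p_-,p_+]$, at most one of which is in service. If a job is in service, the only admissible action is to serve it. Otherwise one may serve any job or idle.

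In the planner's model, the served job leaves with probability equal to its label and otherwise remains in service. Then, with probability $\lambda$, a job with a label drawn from $\widehat F$ is added. Let $\widehat P_af(s)$ be the expectation of $f$ after one such round from state $s$ under action $a$. The Bellman recursion is
\begin{equation}\label{eq:bellman}
 v_0(s):=|s|,\qquad v_k(s):=\min_{a\text{ admissible}}\widehat P_av_{k-1}(s).
\end{equation}
At most one job arrives per round, so $0\le v_k(s)\le|s|+k$. The \emph{Bellman policy} for $(q,\widehat F)$ takes a minimizing action in \eqref{eq:bellman} when $k$ rounds remain.

The difficulty is that real labels have law $F_q:=\operatorname{Law}(q(X))$ and may never fall in the support of $\widehat F$. The two laws can thus be at total variation distance $1$ for every sample size, and some regularity of $v_k$ in the labels is needed.

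\subsection{The Technique: Monotonicity in the Labels}

The original proof obtains this regularity from a quantitative comparison of two recursions. A qualitative property of the single recursion \eqref{eq:bellman} suffices. Write $s\preceq s'$ if $s$ is obtained from $s'$ by deleting some jobs and raising some labels, each surviving job keeping its status as waiting or in service.

\begin{lemma}\label{lem:monotone}
If $s\preceq s'$, then $v_k(s)\le v_k(s')$ for every $k\ge0$.
\end{lemma}

The proof is in Appendix~\ref{app:monotone}. The lemma lets us measure the two errors of the model by
\[
 \mathcal E(q):=\E_{X\sim\mathcal D}|q(X)-p(X)|,\qquad
 \kappa(q,\widehat F):=\sup_z\bigl|F_q([p_-,z])-\widehat F([p_-,z])\bigr|.
\]
Indeed, if $g:[p_-,p_+]\to[0,h]$ is nonincreasing, each set $\{g>y\}$ has the form $[p_-,z]$ or $[p_-,z)$. Hence
\begin{equation}\label{eq:layer}
 \Bigl|\int g\,dF_q-\int g\,d\widehat F\Bigr|
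 \le\int_0^h\bigl|F_q(g>y)-\widehat F(g>y)\bigr|\,dy
 \le h\,\kappa(q,\widehat F).
\end{equation}

\section{Known Horizon: Regret Bounds}

\subsection{Estimating the Model}

Number the jobs in order of arrival. Let $X_i$ be the context of job $i$, and let $Y_i$ indicate that it requires only one attempt. These pairs are i.i.d., and $\P(Y_i=1\mid X_i)=p(X_i)$. Let $\widehat\theta_n$ maximize the likelihood
\[
 \mathcal L(\theta):=\prod_{i=1}^np_\theta(X_i)^{Y_i}(1-p_\theta(X_i))^{1-Y_i}
\]
over $\norm\theta_2\le S$; equivalently, it minimizes the empirical logistic loss. Let $\widehat p_n$ be $p_{\widehat\theta_n}$ clipped to $[p_-,p_+]$, and let $\widehat F_n$ be the empirical distribution of $\widehat p_n(X_{n+1}),\ldots,\widehat p_n(X_{2n})$. Put
\[
 \bar S:=\max\{1,S\},\qquad \beta_n:=\sqrt{d\log(32\bar Sn)/n}.
\]

\begin{lemma}\label{lem:estimation}
For every $n\ge1$, we have $\E\,\mathcal E(\widehat p_n)\le2\beta_n$ and $\E\,\kappa(\widehat p_n,\widehat F_n)\le\beta_n$.
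\end{lemma}

Both bounds are proved in Appendix~\ref{app:estimation}.

\subsection{The Algorithm}

Algorithm~\ref{alg:lcp} restates LCP in our notation. Here FCFS is the WC policy that serves jobs in order of arrival.

\begin{algorithm}[ht]
\caption{Learn--Clear--Plan \citep{cbl}}
\label{alg:lcp}
\begin{algorithmic}[1]
\Require horizon $T$ and window $H<T$; put $L=T-H$ and $n=\lfloor\lambda L/8\rfloor$
\State \textbf{Learn and Clear.} Run FCFS until the first round $\tau\in\{L+1,\ldots,T\}$ with $Q_\tau=0$. If there is none, run FCFS to the end and put $\tau=\infty$.
\State If $2n$ jobs have started service before round $\tau$, take $(q,\widehat F)=(\widehat p_n,\widehat F_n)$. Otherwise take $q\equiv(p_-+p_+)/2$ and let $\widehat F$ be the point mass at this value.
\State \textbf{Plan.} Follow the Bellman policy for $(q,\widehat F)$ in rounds $\tau,\ldots,T$.
\end{algorithmic}
\end{algorithm}

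\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:model} holds, $1\le H<T$, and $n\ge1$ in Algorithm~\ref{alg:lcp}. Then
\begin{equation}\label{eq:main}
 R_T^{\IA}(\pi^{\mathrm{LCP}})\le\frac{K_r}{r}\psi(r)^H+He^{-\lambda L/8}+\frac{2H^2}{p_-}\min\{1,3\beta_n\}.
\end{equation}
With $H=\lceil\log^2(eT)\rceil$ and fixed model and traffic parameters, the regret is $\wtO(\sqrt{d/(\lambda T)})$ for large $T$, and the Plan phase evaluates at most $\exp(O(\log^3T))$ Bellman terms in total.
\end{theorem}

For comparison, the bound in Theorem~1 of \citet{cbl} is
\[
 \frac{K_r}{r}\psi(r)^H+H\bigl(e^{-\lambda L/8}+K_re^{-r\lambda L/4}+2T^{-4}\bigr)
 +\frac{2H^2}{p_-}\epsilon_n+\frac{(H-1)H(H+1)(H+2)}{12}\eta_n.
\]
There $\eta_n=(p_+-p_-)\sqrt{\log(2T^4)/(2n)}$, while $\epsilon_n=1$ for $n<5$ and otherwise
\[
 \epsilon_n=\min\Bigl\{1,\sqrt{4e^{\bar S}\beta_n^2+(8e^{\bar S}\log(T^4)+1)/(2n)}\Bigr\}.
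\]
Since $4e^{\bar S}>9$, we have $\min\{1,3\beta_n\}\le\epsilon_n$. Thus \eqref{eq:main} implies their bound for every choice of the parameters.

\paragraph{Sketch of Proof.}
Suppose that planning starts with $h$ rounds left. In the planner's model, the value of the current state is a submartingale under every policy and a martingale under the Bellman policy. By Lemma~\ref{lem:monotone} and \eqref{eq:layer}, both statements hold in the real system up to a small drift. The number $v_h(\varnothing)$ is therefore nearly an upper bound on the cost of LCP and nearly a lower bound on $V_T^{\IA}$. This gives the last term of \eqref{eq:main}. The other two terms account for a queue that fails to clear and for too few arrivals. Appendix~\ref{app:upper} gives the details.

\subsection{Lower Bound}

The next statement is Theorem~2 of \citet{cbl} with an explicit family of instances.

\begin{theorem}\label{thm:lower}
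Let $d\ge3$, let $\mathcal D$ be uniform on the standard basis $e_1,\ldots,e_d$, and take $S=1$, $p_-=1/4$, $p_+=3/4$, and $\lambda=10^{-5}$. Let $T\ge4$ and $\mathsf S\in\{\IA,\WC\}$. For every learning policy $\pi$ of class $\mathsf S$, which may randomize and know $\mathcal D$, some $\theta^*$ satisfying Assumption~\ref{ass:model} gives
\[
 R_T^{\mathsf S}(\pi)\ge\frac{\lambda^3}{1080}\min\bigl\{1/\sqrt d,\sqrt{d/T}\bigr\}.
\]
\end{theorem}

With constant probability, three late arrivals leave the server with a choice of jobs in the last round, however it has used its option to idle. The history carries too little information to make this choice reliably. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

The guarantee for LCP follows from monotonicity of the value function that the algorithm itself computes. Our proof of monotonicity uses idling, which is allowed in the setting of the theorem. The auxiliary planning lemma of \citet{cbl} also covers WC planners. We have not reproved that extension or their results for an unknown horizon.

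\appendix

\section{Appendix Overview}

\begin{enumerate}
\item Appendix~\ref{app:related} records the sources of the ideas we use.
\item Appendices~\ref{app:monotone}, \ref{app:estimation}, and \ref{app:upper} together prove Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{enumerate}

\section{Additional Related Work}\label{app:related}

\paragraph{Nonpreemptive queueing bandits.}
The model, the algorithm, and both rates are due to \citet{cbl}. Their Lemma~6 uses imitation by idling to show that deleting jobs cannot hurt, and they apply it to compare horizons. Our Lemma~\ref{lem:monotone} extends that idea to labels, which makes their perturbation analysis unnecessary. Our lower bound keeps three features of theirs: a hypercube of parameters in the manner of \citet{assouad}, a late failure followed by a success, and the observation that a policy with small regret usually has an empty queue near the horizon.

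\paragraph{Planning with approximate models.}
Summing one-step errors along a trajectory is the standard argument for simulation lemmas, which go back at least to \citet{kearns}. \citet{muller} compares decision processes using stochastic orders and probability metrics suited to the shape of the value function, and \eqref{eq:layer} is an elementary instance of this principle. Monotonicity is also used to bound sample complexity in other stochastic optimization problems \citep{guo}.

\paragraph{Estimation and queue tails.}
The original prediction bound rests on a theorem of \citet{mehta} that does not require a correctly specified model. Since the model here is correctly specified, we can use the classical method of square-root likelihood ratios instead; see \citet{geer} and \citet{zhang}. Looking back to the last empty round is also classical \citep{loynes}.

\section{Monotonicity of the Value Function}\label{app:monotone}

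\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We use induction on $k$; the case $k=0$ is clear. Let $a'$ attain the minimum in \eqref{eq:bellman} at $s'$. At $s$, let $a$ serve the same job if $a'$ serves a job that is present in $s$, and let $a$ idle otherwise. This is admissible, because a job in service in $s$ is also in service in $s'$ and so is served by $a'$.

Give the two systems the same arrival and the same uniform variable $U\in[0,1]$, and let a served job leave when $U$ is at most its label. A job served in both systems leaves $s$ whenever it leaves $s'$, and if it stays in both, it is in service in both. A job served only in $s'$ is already absent from $s$. The successor states are therefore again ordered by $\preceq$, and the induction hypothesis gives
\[
 v_k(s)\le\widehat P_av_{k-1}(s)\le\widehat P_{a'}v_{k-1}(s')=v_k(s').\qedhere
\]
\end{proof}

\section{Estimation Bounds}\label{app:estimation}

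\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
\emph{Item 1: Prediction error.}
For $u,w\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
 \sqrt{uw}+\sqrt{(1-w)(1-u)}\le\sqrt{(u+1-w)(w+1-u)}\le1-\tfrac12(u-w)^2.
\]
Put $\Lambda(\theta):=\mathcal L(\theta)/\mathcal L(\theta^*)$. With $u=p(X_i)$ and $w=p_\theta(X_i)$, the left side above is the mean, given $X_i$, of the $i$th factor of $\sqrt{\Lambda(\theta)}$. By independence and Jensen's inequality, every fixed $\theta$ satisfies
\begin{equation}\label{eq:affinity}
 \E\sqrt{\Lambda(\theta)}\le\bigl(1-\tfrac12\mathcal E(p_\theta)^2\bigr)^n\le e^{-n\mathcal E(p_\theta)^2/2}.
\end{equation}

Let $\Theta$ be a maximal $1/n$-separated subset of the parameter ball. Comparing volumes gives $|\Theta|\le(1+2Sn)^d$. Let $\widetilde\theta\in\Theta$ be nearest to $\widehat\theta_n$, so that $\norm{\widetilde\theta-\widehat\theta_n}_2\le1/n$. The gradient $\sum_i(Y_i-p_\theta(X_i))X_i$ of $\log\Lambda$ has norm at most $n$, and $\Lambda(\widehat\theta_n)\ge1$. Hence $\Lambda(\widetilde\theta)\ge1/e$, and \eqref{eq:affinity} yields
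\[
 \E e^{n\mathcal E(p_{\widetilde\theta})^2/2}
 \le\sqrt e\sum_{\theta\in\Theta}e^{n\mathcal E(p_\theta)^2/2}\,\E\sqrt{\Lambda(\theta)}
 \le\sqrt e\,|\Theta|\le(32\bar Sn)^d=e^{n\beta_n^2}.
\]
Jensen's inequality gives $\E\,\mathcal E(p_{\widetilde\theta})\le\sqrt2\beta_n$. The function $\mu$ is $1/4$-Lipschitz and clipping does not increase the error, so $\E\,\mathcal E(\widehat p_n)\le\sqrt2\beta_n+1/(4n)$. This is at most $2\beta_n$ because $n\beta_n^2\ge\log32>3$.

\emph{Item 2: Distribution error.}
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart} states that the empirical distribution function of $n$ i.i.d.\ real variables is at uniform distance more than $y$ from the true one with probability at most $2e^{-2ny^2}$. Given the first $n$ pairs, the labels defining $\widehat F_n$ are i.i.d.\ with law $F_{\widehat p_n}$. Therefore
\[
 \E\,\kappa(\widehat p_n,\widehat F_n)\le\int_0^\infty2e^{-2ny^2}\,dy=\sqrt{\pi/(2n)}\le\beta_n.\qedhere
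\]
\end{proof}

\section{Known-Horizon Analysis}\label{app:upper}

One more lemma is needed. It compares the Plan phase directly with the $T$-round benchmark, and we prove it after the theorem.

\begin{lemma}\label{lem:planning}
Fix $(q,\widehat F)$ and $1\le h\le T$, and put $\Delta:=h^2\bigl(\mathcal E(q)/p_-+\kappa(q,\widehat F)\bigr)$. If the Bellman policy for $(q,\widehat F)$ runs for $h$ rounds in the real system from an empty queue, its expected terminal queue length is at most $V_T^{\IA}+2\Delta$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $M$ be the number of arrivals in rounds $1,\ldots,L$. We split $\E Q_{T+1}$ over three events.

\emph{Case 1: $\tau=\infty$.}
Let $T-k$ be the last round up to $T$ that begins with an empty queue. Then $H\le k<T$, and FCFS makes an attempt in each of the $k$ later rounds. Every unfinished job needs another attempt, so $Q_{T+1}\le Z_{T-k}+\cdots+Z_T-k$. Using $w\le e^{rw}/r$ and summing over the possible values of $k$,
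\[
 \E\bigl[Q_{T+1}\ind{\tau=\infty}\bigr]
 \le\frac1r\sum_{k=H}^{T-1}\E e^{r(Z_{T-k}+\cdots+Z_T-k)}
 \le\frac{e^r}{r}\sum_{k\ge H}\psi(r)^{k+1}=\frac{K_r}{r}\psi(r)^H.
\]

\emph{Case 2: $\tau\le T$ and $M<2n$.}
Whenever $\tau\le T$, we have $Q_{T+1}\le H$. The variable $M$ is binomial with mean $\lambda L\ge8n$, so the Chernoff bound gives $\P(M<2n)\le\P(M<\lambda L/2)\le e^{-\lambda L/8}$. This case contributes at most $He^{-\lambda L/8}$.

\emph{Case 3: $\tau\le T$ and $M\ge2n$.}
Since $Q_\tau=0$, all $M$ jobs have been served, and LCP plans with $(\widehat p_n,\widehat F_n)$. The history before round $\tau$ determines this event, the two estimates, and $h=T-\tau+1\le H$. Given that history, the later arrivals and their service requirements have their original law. By Lemma~\ref{lem:planning}, the conditional mean of $Q_{T+1}$ is at most
\[
 V_T^{\IA}+\frac{2H^2}{p_-}\bigl(\mathcal E(\widehat p_n)+\kappa(\widehat p_n,\widehat F_n)\bigr).
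\]
This quantity is nonnegative, and it is defined on the whole probability space through the sequence $(X_i,Y_i)_{i\ge1}$. We may thus drop the indicator of the event and apply Lemma~\ref{lem:estimation}, which bounds the contribution by $V_T^{\IA}+(2H^2/p_-)\,3\beta_n$. The contribution is also at most $H\le2H^2/p_-$. Adding the three cases proves \eqref{eq:main}.

\emph{Rate and operation count.}
Let $H=\lceil\log^2(eT)\rceil$. For large $T$ we have $n\ge\lambda T/32$, and the first two terms of \eqref{eq:main} decay faster than any power of $T$. The regret is therefore $O(\sqrt{d/(\lambda T)}\,\log^{9/2}T)$.

Planning starts from an empty queue, so every state in any of its recursions has at most $H$ jobs. Their labels are atoms of $\widehat F$ or labels of real arrivals, which gives at most $n+H<T$ values. There are hence at most $T^{H+1}$ states. The numbers of decision rounds, of indices $k$, of actions per state, and of successors per action are each $O(T)$. The total number of terms is at most $T^{H+O(1)}=\exp(O(\log^3T))$.
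\end{proof}

\subsection{Proof of Lemma~\ref{lem:planning}}

\begin{proof}
Run any IA policy in the real system, and consider a fixed window of $h$ consecutive rounds, renumbered $1,\ldots,h$. Let $s_t$ consist of the jobs that arrived within the window and are present when round $t$ begins, labeled by $q$. Thus $s_1=\varnothing$ and $|s_t|\le t-1$. Let $a_t$ be the action in round $t$, where serving a job from before the window is recorded as idling. This action is admissible at $s_t$, since a job of $s_t$ that is in service must be served. Put $\xi_t:=|p(x)-q(x)|$ if $a_t$ serves a job with context $x$, and $\xi_t:=0$ otherwise.

Let $\mathcal F_t$ be the observed history up to and including the choice of $a_t$. We claim that
\begin{equation}\label{eq:onestep}
 \bigl|\E[v_{h-t}(s_{t+1})\mid\mathcal F_t]-\widehat P_{a_t}v_{h-t}(s_t)\bigr|\le h\xi_t+h\kappa(q,\widehat F).
\end{equation}
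Both terms average $v_{h-t}$ over states with at most $t$ jobs, where it takes values in $[0,h]$. Two changes turn the first average into the second. Replacing the success probability $p(x)$ by $q(x)$ costs at most $h\xi_t$. Replacing the law $F_q$ of the new label by $\widehat F$ costs at most $h\kappa(q,\widehat F)$ by \eqref{eq:layer}, because $v_{h-t}$ is nonincreasing in that label by Lemma~\ref{lem:monotone}. This proves \eqref{eq:onestep}.

Each round brings at most one job. Given its context, that job requires at most $1/p_-$ attempts on average, and it never receives more attempts than it requires. Hence $\E\sum_t\xi_t\le h\mathcal E(q)/p_-$, and the right sides of \eqref{eq:onestep} have expected sum at most $\Delta$.

Now put $\gamma_t:=\widehat P_{a_t}v_{h-t}(s_t)-v_{h-t+1}(s_t)$, which is nonnegative by \eqref{eq:bellman}. The increments $v_{h-t}(s_{t+1})-v_{h-t+1}(s_t)$ sum to $|s_{h+1}|-v_h(\varnothing)$, so \eqref{eq:onestep} gives
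\[
 \Bigl|\,\E|s_{h+1}|-v_h(\varnothing)-\E\sum_{t=1}^h\gamma_t\Bigr|\le\Delta.
\]
We apply this twice. For the Bellman policy started from an empty queue, every $\gamma_t$ is zero and $s_{h+1}$ is the whole terminal queue, so its cost is at most $v_h(\varnothing)+\Delta$. For the last $h$ rounds of an arbitrary $T$-round policy, $s_{h+1}$ is part of the terminal queue, so $V_T^{\IA}\ge v_h(\varnothing)-\Delta$. The two inequalities prove the lemma.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $b:=\min\{1/\sqrt d,\sqrt{d/T}\}$ and consider $\theta^*=b\omega$ for $\omega\in\{-1,1\}^d$. These instances satisfy Assumption~\ref{ass:model}, since $\norm{b\omega}_2\le1$, $\mu(\pm b)\in[1/4,3/4]$, and $\rho\le4\lambda$. Call a job with context $e_i$ \emph{fast} if $\omega_i=1$. Generate outcomes from independent uniform variables $U_t$, with an attempt in round $t$ succeeding when $U_t\le p(x)$. By the \emph{history} we mean the observations of rounds $1,\ldots,T-4$ together with the policy's entire random seed. Let $P_\omega$ be its law.

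\emph{Step 1: The queue is usually empty.}
Under FCFS, $m_t:=\E[2^{Q_t}\ind{Q_t>0}]$ satisfies $m_1=0$ and
\[
 m_{t+1}\le\tfrac78(1+\lambda)m_t+2\lambda\le0.9\,m_t+2\lambda.
\]
Thus $V_T^{\mathsf S}\le m_{T+1}/2\le10\lambda$. We may assume that $\pi$ has regret at most $10\lambda$ for every $\omega$, since otherwise the theorem holds. If $Q_{T-3}>0$ and $U_{T-3},\ldots,U_T>3/4$, then $Q_{T+1}\ge1$. Consequently $P_\omega(Q_{T-3}>0)\le4^4\cdot20\lambda<0.1$.

\emph{Step 2: A choice in the last round.}
For an ordered triple $I=(i,j,k)$ of distinct indices, let $E_I$ be the event that $e_i,e_j,e_k$ arrive in rounds $T-3,T-2,T-1$, that $U_{T-2}>3/4$, and that $U_{T-1}\le1/4$. These events are disjoint and independent of the history, and
\[
 \sum_I\P(E_I)=\frac{\lambda^3}{16}\cdot\frac{(d-1)(d-2)}{d^2}\ge\frac{\lambda^3}{72}.
\]
On $E_I\cap\{Q_{T-3}=0\}$, any attempt in round $T-2$ fails and any attempt in round $T-1$ succeeds. Whatever the policy does, round $T$ therefore begins with no job in service and at least two of the three jobs waiting. The waiting set and the last action are determined by $I$ and the history, with no further dependence on $\omega$.

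Call the last action a \emph{mistake} if a fast job is waiting and no fast job is served. Let $\mathcal M_{I,\omega}$ be the set of histories with $Q_{T-3}=0$ that lead to a mistake on $E_I$. Each history with $Q_{T-3}=0$ lies in $\mathcal M_{I,\omega}$ for at least a quarter of the choices of $(\omega_i,\omega_j,\omega_k)$. Indeed, it suffices that one specified unserved job is fast and that the served job, if any, is not.

\emph{Step 3: Mistakes are likely.}
Let $P_\omega^I$ be the law of the history when the coordinates of $b\omega$ in $I$ are replaced by zero. Under this law, the expected number of attempts on contexts $e_i,e_j,e_k$ is at most $2\cdot3\lambda T/d$. In the chain rule for relative entropy only these attempts contribute, each by $\KL(\Bern(1/2)\,\|\,\Bern(\mu(\pm b)))=\log\cosh(b/2)\le b^2/8$. Hence $\KL(P_\omega^I\|P_\omega)\le\lambda$, and Pinsker's inequality bounds the total variation distance by $\sqrt{\lambda/2}<0.01$. The law $P_\omega^I$ does not depend on $(\omega_i,\omega_j,\omega_k)$, so averaging over uniform $\omega$ gives
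\[
 \E_\omega P_\omega(\mathcal M_{I,\omega})
 \ge\E_\omega P_\omega^I(\mathcal M_{I,\omega})-0.01
 \ge\tfrac14\E_\omega P_\omega^I(Q_{T-3}=0)-0.01
 \ge\tfrac{0.89}{4}-0.01>\tfrac15.
\]
Multiplying by $\P(E_I)$ and summing over $I$, we find an $\omega$ for which a mistake has probability at least $\lambda^3/360$. Replacing each mistake by the service of a fast job gives a policy in the same class. Each replacement raises the departure probability by at least $\mu(b)-\mu(-b)\ge b/3$, since $\mu'\ge3/16$ on $[-1,1]$. The regret on this instance is therefore at least $\lambda^3b/1080$.
\end{proof}

\end{document}
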